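# Beyond the Empirical Distribution: Oracle Inequalities for Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative adversarial networks (GANs) are known to match the error $r_n=n^{-\beta/d}\vee n^{-1/2}$ of the empirical distribution in the integral probability metric of $\beta$-Hölder functions. We study how much better they can do when the generator is too small to memorize the sample. First, we prove an oracle inequality for the unmodified Wasserstein GAN whose statistical error is polynomially smaller than $n^{-1/d}$, for arbitrary targets and arbitrary ReLU generators in dimension $d\ge3$. The proof implements a time–memory tradeoff from cryptanalysis inside the discriminator. Second, we determine, up to logarithms, the best oracle inequality that any single training objective can satisfy. For generator classes with approximation error $\eta$ and pseudo-dimension $U\le n$, the optimal error is
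$$\eta+\sqrt{\eta\, r_n}+n^{-1/2}U^{(1/2-\beta/d)_+}.$$
It is attained by a GAN with instance noise at several scales. The geometric mean $\sqrt{\eta r_n}$ is unavoidable even when there are only two generators to choose from. As an application, unconstrained ReLU generators with one-dimensional noise learn Hölder densities at the minimax rate.

**Keywords:** generative adversarial networks, oracle inequality, lower bound, function inversion, convergence rate

## 1. Introduction

A generative adversarial network (Goodfellow et al., 2014; Arjovsky et al., 2017) estimates a distribution $\mu$ on $[0,1]^d$ by the law $g_\#\nu$ of $g(Z)$, where $Z$ has a known source distribution $\nu$. Let $\widehat\mu_n$ be the empirical distribution of i.i.d. samples $X_1,\dots,X_n$ from $\mu$. Given a generator class $\mathcal G$ and a discriminator class $\mathcal F$, the estimator is any $\widehat g\in\mathcal G$ with
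$$d_{\mathcal F}(\widehat\mu_n,\widehat g_\#\nu)\le\inf_{g\in\mathcal G}d_{\mathcal F}(\widehat\mu_n,g_\#\nu)+\epsilon_{opt}.\tag{1}$$
Here $d_{\mathcal F}(\mu,\gamma)=\sup_{f\in\mathcal F}\int f\,d(\mu-\gamma)$ is the integral probability metric (IPM) of $\mathcal F$.

Huang, Jiao, Li, Liu, Wang and Yang (2022) analyzed (1) for ReLU networks, measuring the error by the IPM of a Hölder class $\mathcal H=\mathcal H^\beta$. Their oracle inequality bounds this error by approximation errors plus $d_{\mathcal H}(\mu,\widehat\mu_n)$. It gives the rate $n^{-\beta/d}\vee n^{-1/2}$, up to a logarithm.

This rate is optimal if nothing is assumed about $\mu$. However, the sample itself attains it, and the generator in that analysis is large enough to reproduce the sample. One trains a generative model in the hope of doing better. In regression, a smaller network has a smaller statistical error, whereas $d_{\mathcal H}(\mu,\widehat\mu_n)$ does not depend on the generator at all. Indeed, Huang et al. (2022, Section 3.2) state that (1) cannot exploit the smoothness of a density, and they replace $\widehat\mu_n$ by a separate density estimator in that case.

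Faster rates have been obtained by requiring every generator to be smooth or invertible, or by building the discriminator from the list of candidate distributions (see Section 4). This leaves two questions.

1. Can (1), with ordinary network classes, beat the empirical distribution for every target that small generators approximate well?
2. If the training objective may be chosen freely, what is the best possible oracle inequality?

### 1.1 Contributions

Write $\eta=\inf_{g\in\mathcal G}d_{\mathcal H}(\mu,g_\#\nu)$, and ignore logarithmic factors.

The answer to the first question is yes. Let $\beta=1$ and $d\ge3$, and let the generators have width $W_1$ and depth $L_1$, with $U=W_1^2L_1^2\le n$. For a suitable width and depth of the discriminator, the estimator (1) has error at most
$$\eta+n^{-1/d}(U/n)^{c_d},\qquad c_d=\frac{d-2}{d(18d+2)}.$$
Nothing is assumed about the target, or about the weights and regularity of the generators. In particular, (1) is polynomially more accurate than $\widehat\mu_n$ for Hölder densities of any positive smoothness.

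For the second question, we show that the optimal error over all training objectives is
$$\eta+\sqrt{\eta\,r_n}+n^{-1/2}U^{(1/2-\beta/d)_+},$$
where $U\le n$ now bounds the pseudo-dimension of $\mathcal G$. The upper bound is attained by one explicit GAN objective, which depends on neither $\mathcal G$ nor $\eta$. It is at most of order $\sqrt\eta+\sqrt{U/n}$, so its exponents do not deteriorate with the dimension.

The lower bound applies to every method that assigns a number to each generator and minimizes it. This includes adversarial losses with any penalty, likelihoods, and the scores used to rank trained models. For example, take two candidates, $\eta=n^{-1/2}$ and $2\beta<d$. A direct test between the two candidates has error $n^{-1/2}$, while every objective has worst-case error at least $n^{-1/4-\beta/(2d)}$.

### 1.2 Preliminaries and Notation

We write $A\precsim B$ if $A\le CB$, and $A\lessapprox B$ if $A\le C(\log n)^CB$. Constants $c,C>0$ may change from line to line. They depend only on $d$, $\beta$ and the fixed parameters of the assumptions in force. Throughout, $n$ is larger than such a constant, and estimators are taken to be measurable.

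For $\beta=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$, the class $\mathcal H=\mathcal H^\beta$ consists of the functions on $\mathbb R^d$ whose derivatives up to order $s$ are bounded by one, and whose derivatives of order $s$ are $r$-Hölder with constant one. For distributions on the cube, $d_{\mathcal H^1}$ is equivalent to the Wasserstein distance $\mathcal W_1$.

The set of ReLU networks of width at most $W$ and depth at most $L$ is $\mathcal{NN}(W,L)$. A *generator* always takes values in $[0,1]^d$. The source $\nu$ is uniform on $[0,1]$. We put
$$\eta(\mu,\mathcal G)=\inf_{g\in\mathcal G}d_{\mathcal H}(\mu,g_\#\nu),$$
and let $\operatorname{Pdim}(\mathcal G)$ be the largest pseudo-dimension of the $d$ coordinate classes of $\mathcal G$. It is at most $\log_2|\mathcal G|$.

We use three known facts.

- **(F1)** $\operatorname{Pdim}(\mathcal{NN}(W,L))\precsim W^2L^2\log(2WL)$ (Bartlett et al., 2019).
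- **(F2)** Any real function on $\{0,\dots,S-1\}$ is computed by a network of width $O(\sqrt S)$ and depth $2$ (Huang et al., 2022, Lemma 28).
- **(F3)** The laws of ReLU generators are dense among distributions on $[0,1]^d$ for $\mathcal W_1$, and hence for $d_{\mathcal H}$ (Yang et al., 2022; Huang et al., 2022, Corollary 27).

### 1.3 Outline

Section 2 states the three main theorems and derives them from several lemmas. Section 3 applies them to particular targets. Section 4 compares them with earlier work and credits the ideas that we use. The lemmas are proved in Section 5.

## 2. Error Analysis of GANs with Small Generators

### 2.1 Convergence Rates of the Estimators

We begin with the estimator (1). The discriminator class below is the class $\mathcal{NN}(W_2,L_2)\cap\operatorname{Lip}(\mathbb R^d,K,1)$ of Huang et al. (2022), with $K=1$.

**Theorem 1.** *Let $\beta=1$ and $d\ge3$. Let $\mathcal G\subseteq\mathcal{NN}(W_1,L_1)$ be any class of generators with $U=W_1^2L_1^2\le n$, and put $T=(n/U)^{d/(18d+2)}$. For a suitable constant $C$, let*
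$$\mathcal F=\mathcal{NN}(W_2,L_2)\cap\mathcal H^1,\qquad W_2=\lceil T^4W_1\log^Cn\rceil,\qquad L_2=\lceil T^5L_1\log^Cn\rceil.$$
*Then, for every distribution $\mu$ on $[0,1]^d$, the estimator (1) satisfies*
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox\eta(\mu,\mathcal G)+n^{-1/d}(U/n)^{c_d}+\epsilon_{opt}.$$

Next we describe the optimal objective, for any $\beta>0$. To include low-dimensional targets, fix $d^*\in(0,d]$ and assume that
$$\operatorname{supp}\mu\text{ is covered by }C_0\epsilon^{-d^*}\text{ balls of radius }\epsilon,\quad\text{for all }\epsilon\le1.\tag{2}$$
Every $\mu$ satisfies (2) with $d^*=d$. Define
$$r_n=n^{-\beta/d^*}\vee n^{-1/2},\qquad s_n(U)=n^{-1/2}(U\wedge n)^{(1/2-\beta/d^*)_+}\le r_n.$$

Fix an even $C^\infty$ probability density $\kappa$ supported in the unit ball. Let $\xi\sim\kappa$ and $\Omega=[-1,2]^d$. For $0\le j\le J=\lceil\beta^{-1}\log_2n\rceil$, set
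$$\tau_j=2^{-j},\qquad u_j=\tau_j^{d^*-d},\qquad b_j=r_n\tau_j^{-\beta}\log^2n,\qquad\mathcal F_j=\{f\in\mathcal{NN}(W_2,L_2):|f|\le b_j\}.$$
The *multiscale objective* is
$$\mathcal L_n(g)=\sum_{j=0}^J\tau_j^{2\beta}\sup_{f\in\mathcal F_j}\Big\{\frac1n\sum_{i=1}^n\mathbb E_\xi f(X_i+\tau_j\xi)-\mathbb E_{Z,\xi}\big[e^{f(g(Z)+\tau_j\xi)}-1\big]-u_j\int_\Omega(e^f-1-f)\Big\}.\tag{3}$$
Each term is a Kullback–Leibler GAN with instance noise, a clipped discriminator, and a penalty on the discriminator's output.

**Theorem 2.** *Suppose (2) holds, and let $W_2\ge n^C$ and $L_2\ge C$ for a suitable constant $C$. Let $\mathcal G$ be any class of generators with $\operatorname{Pdim}(\mathcal G)\le U$, where $U\ge1$. If $\widehat g$ minimizes (3) over $\mathcal G$ up to an error $\epsilon_{opt}\le s_n(U)^2$, then, with $\eta=\eta(\mu,\mathcal G)$,*
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox\eta+\sqrt{\eta\,r_n}+s_n(U).$$

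By a *training objective* we mean any function $\mathcal L(g)=\mathcal L(X_1,\dots,X_n;g)\in\mathbb R\cup\{\infty\}$ that is measurable in the sample. It may use the weights of $g$, auxiliary randomness, and the numbers $\beta$, $\eta$ and $U$. The only restriction is that its value at $g$ does not depend on which other generators belong to $\mathcal G$.

**Theorem 3.** *Let $d^*=d$. For every training objective $\mathcal L$, every $\eta\in(0,c]$ and every $U\ge1$, there are a target $\mu$ and a class $\mathcal G$ of at most $2^U$ ReLU generators with $\eta(\mu,\mathcal G)\le\eta$, such that some minimizer $\widehat g$ of $\mathcal L$ over $\mathcal G$ satisfies*
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\succsim\eta+\frac{\sqrt{\eta\,r_n}}{\log^2n}+s_n(U).$$
*Moreover, if $2\beta<d$ and $1/n\le\eta\le r_n/\log n$, there are a target $\mu$ with density between $1/2$ and $3/2$, and two ReLU generators $g,g'$, such that*
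$$d_{\mathcal H}(\mu,g_\#\nu)\le\eta,\qquad d_{\mathcal H}(\mu,g'_\#\nu)\succsim\frac{\sqrt{\eta\,r_n}}{\log^2n},\qquad\mathbb P\big(\mathcal L(g')\le\mathcal L(g)\big)\ge\frac25.\tag{4}$$

**Remark 4.** Since (3) is a training objective, Theorems 2 and 3 match up to logarithms. Theorem 2 places no upper bound on the size of the discriminators. Its proof is valid for any source distribution and any measurable generators.

**Remark 5.** For $\eta$ slightly below $n^{-1/d}$, the bound of Theorem 1 is smaller than that of Theorem 3. There is no conflict: Theorem 1 uses that every generator is a small network, whereas the two generators in (4) are large networks.

### 2.2 Error Decomposition and Proof of Theorem 1

The discriminator in Theorem 1 need not approximate every Lipschitz function. It only has to separate pairs of generated distributions.

**Lemma 6.** *In the setting of Theorem 1, let $M=T^{19}U$. For all $g,g'\in\mathcal G$,*
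$$d_{\mathcal H}(g_\#\nu,g'_\#\nu)\precsim\big(d_{\mathcal F}(g_\#\nu,g'_\#\nu)+M^{-1/d}\big)\log n.$$

Uniform approximation of $\mathcal H$ would give about $(W_2L_2)^{-2/d}\approx(T^{18}U)^{-1/d}$ in place of $M^{-1/d}$. The gain in Theorem 1 comes from the extra factor $T$.

*Proof of Theorem 1.* The class $\mathcal F$ is symmetric and contained in $\mathcal H$. For any $g\in\mathcal G$, (1) therefore gives
$$d_{\mathcal F}(g_\#\nu,\widehat g_\#\nu)\le2d_{\mathcal F}(\widehat\mu_n,g_\#\nu)+\epsilon_{opt}\le2d_{\mathcal H}(\mu,g_\#\nu)+2d_{\mathcal F}(\mu,\widehat\mu_n)+\epsilon_{opt}.$$
By Lemma 6 and the triangle inequality,
$$d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox\eta(\mu,\mathcal G)+M^{-1/d}+d_{\mathcal F}(\mu,\widehat\mu_n)+\epsilon_{opt}.$$

By (F1), $P=\operatorname{Pdim}(\mathcal F)\lessapprox T^{18}U$. For $\epsilon\ge1/n$, the $\epsilon$-entropy of $\mathcal F$ on the sample is at most $C\min\{\epsilon^{-d},P\log n\}$. Dudley's entropy integral (Huang et al., 2022, Lemma 12) yields
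$$\mathbb E\,d_{\mathcal F}(\mu,\widehat\mu_n)\precsim\frac1n+\frac1{\sqrt n}\int_0^\infty\min\big\{\epsilon^{-d/2},\sqrt{P\log n}\big\}\,d\epsilon\lessapprox\frac{(T^{18}U)^{1/2-1/d}}{\sqrt n}.$$
Since $T^{18}U=nT^{-2/d}$, the last quantity equals $M^{-1/d}=n^{-1/d}(U/n)^{c_d}$. ∎

### 2.3 Error Decomposition and Proof of Theorem 2

Let $\kappa_j(x)=\tau_j^{-d}\kappa(x/\tau_j)$. The Hölder IPM can be read off scale by scale.

**Lemma 7.** *For distributions $\mu,\gamma$ on $[0,1]^d$,*
$$\max_{j\le J}\tau_j^\beta\|\kappa_j*(\mu-\gamma)\|_1\precsim d_{\mathcal H}(\mu,\gamma)\precsim\sum_{j\le J}\tau_j^\beta\|\kappa_j*(\mu-\gamma)\|_1+\frac1n.$$

On $\Omega$, put
$$p_j=\kappa_j*\mu+u_j,\qquad\widehat p_j=\kappa_j*\widehat\mu_n+u_j,\qquad q_j=\kappa_j*\gamma+u_j.$$
These functions take values in $[1,n^C]$ and are $n^C$-Lipschitz. For $p,q>0$, let
$$\Phi_b(p,q)=\max_{|\psi|\le b}\{p\psi-q(e^\psi-1)\}.$$
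The maximum is attained at $\log(p/q)$ clipped to $[-b,b]$. Define
$$\mathcal L^\circ(\gamma)=\sum_j\tau_j^{2\beta}\int_\Omega\Phi_{b_j}(\widehat p_j,q_j),\qquad\mathcal D(\gamma)=\sum_j\tau_j^{2\beta}\int_\Omega\Phi_{b_j/2}(p_j,q_j),$$
$$\mathcal A(\gamma)=\min\Big\{r_nd_{\mathcal H}(\mu,\gamma),\ \sum_j\tau_j^{2\beta}\|\kappa_j*(\mu-\gamma)\|_2^2\Big\}.$$

The discriminators overfit, so $\mathcal L^\circ(\mu)$ need not be small. The analysis uses only the excess $\mathcal L^\circ(\gamma)-\mathcal L^\circ(\mu)$.

**Lemma 8.** *In the setting of Theorem 2, there is an event $E$ of probability at least $1-n^{-2}$ with the following properties.*

*(a) For every $\gamma$, $\;d_{\mathcal H}(\mu,\gamma)\lessapprox\sqrt{\mathcal D(\gamma)}+\mathcal D(\gamma)/r_n+1/n$.*

*(b) On $E$, every $g\in\mathcal G$ satisfies $\mathcal L^\circ(g_\#\nu)-\mathcal L^\circ(\mu)\ge\frac14\mathcal D(g_\#\nu)-Cs_n(U)^2\log^3n$.*

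*(c) For every $\gamma$, $\;\mathbb E\big[(\mathcal L^\circ(\gamma)-\mathcal L^\circ(\mu))1_E\big]\lessapprox\mathcal A(\gamma)+1/n$.*

*Proof of Theorem 2.* With $\gamma=g_\#\nu$, the expression in braces in (3) equals $\int_\Omega[\widehat p_jf-q_j(e^f-1)]$. Its maximizer among all $|f|\le b_j$ is $n^C$-Lipschitz and bounded by $C\log n$. Networks of polynomial width and constant depth approximate such a function uniformly on $\Omega$ to any prescribed inverse-polynomial accuracy (Huang et al., 2022, Lemma 11). Clipping takes one more layer. Hence $|\mathcal L_n(g)-\mathcal L^\circ(g_\#\nu)|\le1/n$ for all $g$.

For each fixed $g\in\mathcal G$ we thus have $\mathcal L^\circ(\widehat g_\#\nu)\le\mathcal L^\circ(g_\#\nu)+\epsilon_{opt}+2/n$. Parts (b) and (c) of Lemma 8 give
$$\mathbb E[\mathcal D(\widehat g_\#\nu)1_E]\lessapprox\mathcal A^*:=\inf_{g\in\mathcal G}\mathcal A(g_\#\nu)+s_n(U)^2.$$
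By part (a), Jensen's inequality and the bound $d_{\mathcal H}\le2$,
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox\sqrt{\mathcal A^*}+\mathcal A^*/r_n.\tag{5}$$
The theorem follows because $\mathcal A^*\le r_n\eta+s_n(U)^2$ and $s_n(U)\le r_n$. ∎

### 2.4 Proof of Theorem 3

We construct a random target, a good candidate and a bad candidate, so that the two candidates have the same conditional law given the sample. This alone is not enough, since one random variable can exceed another of the same law with probability close to one. The next lemma gives a condition that excludes this.

Let $P$ be a probability distribution on $\mathbb Z_Q^2$, viewed as a matrix, with symmetric part $S$ and antisymmetric part $A$. Call $P$ *$R$-balanced* if its two marginals are equal and positive, $R|A|\le S$ entrywise, and
$$2R\,\Big|\sum_{a,a'}A(a,a')u(a)\overline{v(a')}\Big|\le\sum_{a,a'}S(a,a')\,|u(a)-v(a')|^2\quad\text{for all }u,v\in\mathbb C^Q.\tag{6}$$

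**Lemma 9.** *Let $(a_i,a_i')$, $i\le N$, be independent pairs with $R$-balanced laws, where $R\ge4$ and $Q\ge3$. For every function $\mathcal L:\mathbb Z_Q^N\to\mathbb R\cup\{\infty\}$,*
$$\mathbb P\big(\mathcal L(\mathbf a')\le\mathcal L(\mathbf a)\big)\ge\frac12-\frac{C\log(RN\log Q)}{R}.$$

**Lemma 10.** *Let $K=\lceil\log n\rceil$, $\delta=2\pi/Q$ and $\theta(t)=\cos(\delta t)/(2K)$. Suppose that $\rho=K^3\delta^2\le1/2$. There is a random triple $(t,a,a')\in\mathbb Z_Q^3$ with the following properties.*

*(a) The variable $t$ is uniform, $\mathbb P(a\ne t)\le\rho$, and $\mathbb P(a'=t+1\mid t)\ge1/6$.*

*(b) For any $k\le K$ and $y_1,\dots,y_k\in[-1,1]$, reweight the law of the triple by $\prod_{l\le k}(1+\theta(t)y_l)$ and normalize. The resulting law of $(a,a')$ is $cK^{3/2}$-balanced.*

*Proof of Theorem 3.* Fix a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $|\chi|\le1$ that is orthogonal to all polynomials of degree at most $\lceil\beta\rceil$. Divide the cube into $N=m^d$ subcubes, and let $\chi_i$ be the copy of $\chi$ shrunk to the $i$th subcube. For $\vartheta\in[-\frac12,\frac12]^N$, let $\mu_\vartheta$ have density $1+\sum_i\vartheta_i\chi_i$. Then
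$$d_{\mathcal H}(\mu_\vartheta,\mu_{\vartheta'})\asymp m^{-\beta}N^{-1}\|\vartheta-\vartheta'\|_1.\tag{7}$$
The upper bound follows by Taylor expansion on each subcube. For the lower bound, use the test function $cm^{-\beta}\sum_i\operatorname{sgn}(\vartheta_i-\vartheta_i')\chi_i$.

**Step 1: The two candidates.** Assume $2\beta<d$ and $1/n\le\eta\le r_n/\log n$. Take $m=\lceil n^{1/d}\rceil$. For a small constant $c_1$, let $Q$ be the least integer with
$$\delta=2\pi/Q\le c_1K^{-1}\sqrt{\eta/r_n}.$$
Then $\rho\le1/2$ and $Q\le n$. For $\mathbf t\in\mathbb Z_Q^N$, write $\mu_{\mathbf t}$ for $\mu_\vartheta$ with $\vartheta_i=\theta(t_i)$. By (F3), fix for each $\mathbf t$ a ReLU generator $g_{\mathbf t}$ whose law is within $n^{-2}$ of $\mu_{\mathbf t}$.

Draw $N$ independent triples $(t_i,a_i,a_i')$ from Lemma 10. Draw the sample from $\mu_{\mathbf t}$, and take $g=g_{\mathbf a}$ and $g'=g_{\mathbf a'}$.

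By (7), $\mathbb E\,d_{\mathcal H}(\mu_{\mathbf t},\mu_{\mathbf a})\precsim r_n\rho/K\le c_1^2\eta$. For small $c_1$, Markov's inequality gives $d_{\mathcal H}(\mu_{\mathbf t},\mu_{\mathbf a})\le\eta/2$ with probability at least $0.98$.

We have $|\theta(t+1)-\theta(t)|\succsim\delta/K$ for a fixed fraction of all $t$. By Lemma 10(a) and Hoeffding's inequality, with probability $1-o(1)$,
$$d_{\mathcal H}(\mu_{\mathbf t},\mu_{\mathbf a'})\succsim r_n\delta/K\asymp\sqrt{\eta r_n}/\log^2n.$$

**Step 2: The comparison.** Each subcube has probability $1/N\le1/n$. So the probability that some subcube contains more than $K$ sample points is at most $N/(K+1)!=o(1)$.

Condition on a sample outside this event, and on the auxiliary randomness of $\mathcal L$. The likelihood factors over the subcubes. Hence the pairs $(a_i,a_i')$ are conditionally independent, and they are $cK^{3/2}$-balanced by Lemma 10(b). Lemma 9, applied to $\mathbf a\mapsto\mathcal L(g_{\mathbf a})$, shows that $\mathcal L(g')\le\mathcal L(g)$ with conditional probability at least $1/2-C/\sqrt{\log n}$.

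This event and the two distance bounds therefore hold together with probability at least $2/5$. By averaging, some fixed value of $(\mathbf t,\mathbf a,\mathbf a')$ satisfies (4).

**Step 3: The other terms.** It suffices to obtain each of the three terms separately. Outside the range of Step 1, we have $\sqrt{\eta r_n}\precsim\eta\sqrt{\log n}+n^{-1/2}$, so the middle term is dominated by the other two.

For the term $\eta$, take $\mu$ uniform and let $\mathcal G$ consist of one generator at distance between $\eta/2$ and $\eta$. Such a generator exists by (F3), applied to a mixture of $\mu$ and a point mass.

For the term $s_n(U)$, take $m=\lfloor(U\wedge n)^{1/d}\rfloor$ if $2\beta<d$, and $m=1$ otherwise. Consider the $2^N\le2^U$ targets with $\vartheta_i=\pm c\sqrt{N/n}$, and let $\mathcal G$ contain one generator within $\eta$ of each. Two targets differing in one sign give sample laws with Kullback–Leibler divergence $O(c^2)$. By Assouad's lemma and (7), every estimator has worst-case error $\succsim m^{-\beta}\sqrt{N/n}\asymp s_n(U)$. ∎

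## 3. Applications of the Main Theorems

In this section $d^*=d$ and $\epsilon_{opt}\le1/n$. The class $\mathcal G$ consists of *all* generators in $\mathcal{NN}(W_1,L_1)$.

### 3.1 Learning Distributions Approximated by Small Networks

**Corollary 11.** *Let $\widehat g$ minimize (3).*

*(a) If $\mu=g_\#\nu$ for some $g\in\mathcal G$, then $\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox W_1L_1/\sqrt n$.*

*(b) Suppose that for every $U$, some architecture with $W_1^2L_1^2\le U$ has $\eta(\mu,\mathcal G)\precsim U^{-a}$. Then the choice $U=n^{1/(a+1)}$ gives $\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox n^{-a/(2a+2)}$.*

*Proof.* Apply Theorem 2 and (F1), using $r_n\le1$ and $s_n(U)\le\sqrt{U/n}$. ∎

The powers of $n$ do not involve $d$, although in (b) the support of $\mu$ may be the whole cube.

### 3.2 Learning Distributions with Smooth Densities

**Theorem 12.** *Suppose $\mu$ has a density $p$ on $[0,1]^d$ such that $p/B_0$ is the restriction of a function in $\mathcal H^\alpha$, where $\alpha>0$ and $B_0\ge1$. In each of the following cases, there is an architecture $(W_1,L_1)$, not depending on $p$, for which the bound holds.*

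*(a) For $\beta=1$ and $d\ge3$, the estimator (1), with the discriminator of Theorem 1, satisfies*
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox n^{-1/d-c_d\alpha/(2+\alpha)}.$$

*(b) For every $\beta>0$, the minimizer of (3) satisfies*
$$\mathbb E\,d_{\mathcal H}(\mu,\widehat g_\#\nu)\lessapprox n^{-(\alpha+\beta)/(2\alpha+d)}\vee n^{-1/2}.$$

For a bounded density, every distribution with $n$ atoms is at Wasserstein distance $\succsim n^{-1/d}$ from $\mu$. Thus (a) shows that (1) does benefit from regularity. The rate in (b) is the minimax rate (Liang, 2021; Singh et al., 2018), and the objective does not use $\alpha$. Both parts rest on one approximation result.

**Lemma 13.** *Under the assumption of Theorem 12, for every power of two $m\le n$ there is a generator $g$ of width $\lessapprox m^{d/2}$ and depth $\lessapprox1$ such that*
$$\tau_j^\beta\|\kappa_j*(\mu-g_\#\nu)\|_2\precsim m^{-\alpha-\beta}\qquad(0\le j\le J).$$

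*Proof of Theorem 12.* Use the architecture of Lemma 13, so that $U\lessapprox m^d$.

For (a), Lemma 7 gives $\eta(\mu,\mathcal G)\lessapprox m^{-\alpha-1}+1/n$. Take $m^d\asymp n^{2/(2+\alpha)}$ in Theorem 1, and note that $c_d\le1/d$.

For (b), Lemma 13 gives $\mathcal A^*\lessapprox m^{-2\alpha-2\beta}+m^{(d-2\beta)_+}/n$. With $m\asymp n^{1/(2\alpha+d)}$, this is the square of the claimed rate. That rate is at most $r_n$, so (5) completes the proof. ∎

## 4. Discussion and Related Works

The analyses of Huang et al. (2022), Schreuder et al. (2021) and Kunkel and Trabs (2024) give rates no faster than those of the empirical distribution. Arora et al. (2017) observed that small discriminators generalize but may fail to detect a poor generator. Bai et al. (2019) proposed to require discrimination only against the generator class, and verified this for special families such as invertible networks. Lemma 6 is a statement of this kind for all ReLU generators. Its gain is modest. This is consistent with Chen et al. (2022), who show under a cryptographic assumption that discriminators of polynomial size can be fooled in high dimension.

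Stéphanovitch et al. (2024) proved minimax rates for Wasserstein GANs whose generators all lie in a Hölder ball and, for their neural discriminators, satisfy geometric conditions. Stéphanovitch (2025) treats general manifolds. Theorems 1 and 2 impose no regularity on the generators and allow arbitrary misspecification.

Chae (2022), in the spirit of Yatracos (1985), takes as discriminators the optimal test functions between all pairs of candidates. This gives bounds of the form $\eta+\sqrt{U/n}$, with no geometric mean; Baraud (2021) develops a general theory based on such pairwise tests. Chae notes that this discriminator class is a theoretical device. Theorem 3 shows that its dependence on $\mathcal G$ cannot be removed. Aiyer et al. (2026) show that IPMs can be evaluated by pairwise comparison, and that one particular score, perplexity, fails for total variation. Theorem 3 concerns all scores and gives the sharp dependence on $n$, up to logarithms.

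The objective (3) combines the variational form of the Kullback–Leibler divergence (Nowozin et al., 2016), constraints on its test functions (Birrell et al., 2022), and instance noise at many levels (Wang et al., 2023). Chae et al. (2023) analyzed maximum likelihood with a single noise level, and obtained the exponent in Corollary 11(b) for compositional generators. Weighting several noise levels is also how Oko et al. (2023) obtain nearly minimax Wasserstein rates for diffusion models. The clipping levels $b_j$ are what produce the factor $r_n$ in Theorem 2.

The inversion algorithm behind Lemma 6 is due to Hellman (1980) and Fiat and Naor (1999), with the distinguished points attributed to Rivest. Hirahara et al. (2024) and Mazor and Pass (2024) implemented such algorithms by Boolean circuits, using batched table lookups. Their size bounds do not suffice here, because the statistical cost of a fully connected network is the square of its number of neurons. Lemma 14 overcomes this by combining bit extraction, as in Bartlett et al. (2019) and Huang et al. (2022), with hashing queries into buckets, as in batch codes (Ishai et al., 2004).

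The prior in Lemma 10 uses moment matching, as do lower bounds for tolerant testing (Canonne et al., 2022). The dyadic decomposition in Lemma 9 is the classical bound for triangular truncation (Kwapień and Pełczyński, 1970).

We do not claim that the exponent $c_d$ is optimal. All our results concern approximate global minimizers with exact expectations over the source. They do not show that gradient methods find these minimizers.

## 5. Proofs of Technical Lemmas

### 5.1 Discriminating between Generators

In this subsection, $T$ and $M$ are rounded up to powers of two. Then $n\precsim M\asymp T^{19}U\precsim n^2$. A *word* is a binary string of length $O(\log n)$.

On a finite set of inputs, two ReLU units with large weights compute the comparison $1_{\{v\ge c\}}$ exactly. A network can therefore simulate Boolean gates of any fan-in, and can extract binary digits at constant depth per digit. It multiplies $v\in[0,1]$ by a bit $b$ through $(v+b-1)_+$.

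We also use $k$-wise independent hash functions on words, given by random polynomials of degree less than $k$ over a finite field of characteristic two. By Horner's rule, such a function is computed with width $\lessapprox1$ and depth $\lessapprox k$.

#### 5.1.1 Simultaneous Table Lookup

A *dictionary* is a partial map from words (keys) to words (values). A *batch* is a list of $R$ words.

**Lemma 14.** *Let $R\le D\le n^{O(1)}$. Fix a dictionary with $I$ entries and a family of $n^{O(1)}$ batches. There is a network of width $\lessapprox R+\sqrt I/D$ and depth $\lessapprox D$ that, on every batch of the family, returns for each word its value or a symbol for "absent".*

*Proof.* We may assume that $D$ is a power of two. Let $S$ be the least power of two with $S\ge1\vee I/D^2$, and let $k=\lceil\log n\rceil$. Assign to each word an address, consisting of one of $D$ buckets and one of $S$ slots, by a $k$-wise independent hash function.

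If at most $a$ distinct words are hashed into $a$ cells, a given cell receives $k$ or more of them with probability at most $1/k!$. Apply this to each batch, with the buckets as cells. Also split the keys into $D$ groups of at most $DS$ keys, and apply it to each group, with the addresses as cells. By a union bound, we can fix a hash function such that

- each bucket receives at most $k$ distinct words of any batch in the family;
- each address receives at most $Dk$ keys.

Write the entries at each address into the binary digits of one number in $[0,1)$. This takes $\lessapprox D$ digits. By (F2), the map from slots to numbers within one bucket is computed with width $O(\sqrt S)$ and depth $2$.

The network visits the buckets in turn and makes $k$ passes for each. In one pass it selects the first unserved word of the batch in the current bucket, if there is one. It fetches the number at that word's slot and copies it to every position of the batch holding the same word. A pass has width $\lessapprox R+\sqrt S$ and depth $\lessapprox1$.

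After $Dk$ passes, every position holds the number at its address. All $R$ positions then scan their numbers for their own words, in parallel. This takes width $\lessapprox R$ and depth $\lessapprox D$. ∎

#### 5.1.2 Computing a Histogram

**Lemma 15.** *Let $\Gamma$ map $\{0,\dots,M-1\}$ to words. Suppose it is computed from the digits of its argument with width $\lessapprox W_1$ and depth $\lessapprox L_1$. Then $x\mapsto|\Gamma^{-1}(x)|$ is computed on all words $x$ with width $\lessapprox T^4W_1$ and depth $\lessapprox T^5L_1$.*

*Proof.* Extend $\Gamma$ to $\{0,\dots,2M-1\}$ by sending the new points to distinct new words. Call a word *heavy* if it has more than $T^3$ preimages. Store the at most $M/T^3$ heavy words, with their numbers of preimages, in a dictionary.

Let $\Lambda$ be the set of points whose image is not heavy. Then $|\Lambda|\ge M$, and a uniform point of $\Lambda$ has any given image with probability at most $T^3/M$. We will list all preimages of every word that is not heavy.

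**Step 1: One table.** Put $\ell=\log_2M$. Let $H(y,l)\in\{0,\dots,2M-1\}$, for words $y$ and $0\le l\le\ell$, be a $2(T+1)(\ell+1)$-wise independent hash function. Call $y$ *terminal* if $T$ divides $H(y,0)$. Let $z(y)$ be the first of $H(y,1),\dots,H(y,\ell)$ that lies in $\Lambda$. It is undefined with probability at most $1/M$.

Choose $m=\lfloor M/(2T^5)\rfloor$ *labels*, which are words outside the range of $\Gamma$. The chain with label $y_0$ is
$$z_i=z(y_{i-1}),\qquad y_i=\Gamma(z_i),\qquad i=1,2,\dots$$
It stops at the first $i\ge1$ for which $y_i$ is terminal. It is abandoned if some $z_i$ is undefined, or if it has not stopped after $T$ steps. Whenever exactly one chain stops at a given word, the table stores that word together with the chain's label.

To query a word $x$, follow the same recursion from $x$ until reaching a terminal word, possibly $x$ itself, for at most $T$ steps. Look up the label of that word, regenerate the chain, and output a point $z_i$ with $\Gamma(z_i)=x$ if there is one. A chain that stops has no repeated words. Hence the query $\Gamma(z)$ outputs $z$ whenever $z$ lies on a stored chain.

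**Step 2: Coverage.** Fix $z\in\Lambda$. Two chains consult at most $2(T+1)(\ell+1)$ hash values, so for one or two chains we may treat $H$ as fully random. Until a word repeats, the points of a chain are then independent and uniform on $\Lambda$.

For $1\le i\le i'\le T$, the probability that a given chain has $z_i=z$ and stops at step $i'$ is at least
$$\frac1{eT}\cdot\frac1{2M}\cdot\Big(1-\frac TM-\frac{T^5}M\Big).$$
The last factor accounts for undefined points and repeated words. These events are disjoint, so the chain contains $z$ and stops with probability $\succsim T/M$.

Conditionally on this chain, any other chain meets one of its words within $T$ steps with probability at most $T^2\cdot T^3/M$. By the choice of $m$, the chain is stored with conditional probability at least $1/2$. At most one stored chain contains $z$, since two such chains would stop at the same word. Therefore $z$ lies on a stored chain with probability $\succsim mT/M\asymp T^{-4}$.

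By a union bound over $z$, we can fix $O(T^4\log n)$ tables that together cover all of $\Lambda$. Their contents form one dictionary, keyed by table number and terminal word, with $\lessapprox M/T$ entries.

**Step 3: The network.** Run the queries to all tables in parallel. This takes $O(T)$ rounds. A round evaluates the hash functions and $\Gamma$ at $\lessapprox T^4$ points, and looks up $\lessapprox T^4$ words in the heavy dictionary. Each batch is determined by $x$, so only $n^{O(1)}$ batches occur.

Apply Lemma 14 with $I\precsim T^{16}W_1^2L_1^2$, and with $D$ equal to $T^4L_1$ times a power of $\log n$. A round then has width $\lessapprox T^4W_1$ and depth $\lessapprox T^4L_1$.

The dictionary of terminal words is consulted only once. It has $I\lessapprox T^{18}W_1^2L_1^2$ entries. Taking $D$ equal to $T^5L_1$ times a power of $\log n$ gives width $\lessapprox T^4W_1$ and depth $\lessapprox T^5L_1$.

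Finally, count the distinct outputs by comparing one output at a time with all the others. This takes width and depth $\lessapprox T^4$. If $x$ is heavy, return its stored count instead. ∎

#### 5.1.3 Proof of Lemma 6

Let $\gamma=g_\#\nu$ and $\gamma'=g'_\#\nu$. Define
$$\varphi(y)=\big(1-\max(0,y_1,\dots,y_d)+\min(0,y_1,\dots,y_d)\big)_+.$$
This is the nodal basis function of the triangulation cut out by the hyperplanes $y_i\in\mathbb Z$ and $y_i-y_l\in\mathbb Z$. It also equals $\mathbb P(\lfloor y+V\mathbf 1\rfloor=0)$, where $V$ is uniform on $[0,1)$ and $\mathbf 1=(1,\dots,1)$. Thus
$$c_j(k)=\int\varphi(2^jx-k)\,d\gamma(x),\qquad k\in\{0,\dots,2^j\}^d,$$
is the law of $\lfloor2^jg(Z)+V\mathbf 1\rfloor$. Define $c_j'$ in the same way from $\gamma'$.

**Step 1: Choice of a scale.** For $h\in\mathcal H$, let $I_jh$ be its nodal interpolant at mesh $2^{-j}$, and put $I_{-1}h=0$. Then $\|h-I_jh\|_\infty\precsim2^{-j}$. The triangulations are nested, so $I_jh-I_{j-1}h$ is a combination of the functions $\varphi(2^jx-k)$ with coefficients $O(2^{-j})$. Telescoping shows that some $j$ with $2^{jd}\le M$ satisfies
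$$d_{\mathcal H}(\gamma,\gamma')\precsim2^{-j}\|c_j-c_j'\|_1\log n+M^{-1/d}.\tag{8}$$

**Step 2: Discretization of the source.** Let $\omega,\omega'$ be independent and uniform on $[0,1)^2$. The points $(Z_i,V_i)=\omega+i\omega'\bmod1$, for $0\le i<M$, are uniform and pairwise independent. Put
$$\Gamma(i)=\lfloor2^jg(Z_i)+V_i\mathbf 1\rfloor,\qquad\widehat c(k)=|\Gamma^{-1}(k)|/M.$$
Then $\mathbb E\|\widehat c-c_j\|_1\le\sum_k\sqrt{c_j(k)/M}\precsim\sqrt{2^{jd}/M}$. Since $d\ge3$, we can fix $\omega,\omega'$ so that
$$2^{-j}\|\widehat c-c_j\|_1\precsim M^{-1/d}.$$

Integer parts are computed by $O(\log n)$ comparisons, so $\Gamma$ satisfies the hypothesis of Lemma 15. Construct $\widehat c\,'$ in the same way. The signs $s_k=\operatorname{sgn}(\widehat c(k)-\widehat c\,'(k))$ are then computed from the digits of $k$ with width $\lessapprox T^4W_1$ and depth $\lessapprox T^5L_1$.

**Step 3: The discriminator.** On the cube, let
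$$f(x)=\frac{2^{-j}}{2\sqrt d}\sum_ks_k\,\varphi(2^jx-k),$$
and extend $f$ to $\mathbb R^d$ by clipping the coordinates of $x$. Then $f\in\mathcal H^1$, and
$$\int f\,d(\gamma-\gamma')\ge c\,2^{-j}\|c_j-c_j'\|_1-CM^{-1/d}.$$
By (8), it remains to show that $f\in\mathcal{NN}(W_2,L_2)$.

For $e\in\{0,1,2,3\}^d$, let $\varphi_e(x)$ be the sum of $\varphi(2^jx-k)$ over $k\equiv e\bmod4$. Put $y=2^jx-e$ and $\zeta(v)=\operatorname{dist}(v,4\mathbb Z)$. Then
$$\varphi_e(x)=\min\Big\{\varphi\big((\zeta(y_i+1)-1)_{i\le d}\big),\ \big(1-\max_i\zeta(y_i)\big)_+\Big\}.$$
On the relevant interval, $\zeta$ is a composition of $O(\log n)$ tent maps. So $\varphi_e$ is a network of width $O(1)$ and depth $O(\log n)$.

Where $\varphi_e(x)>0$, exactly one $k\equiv e$ satisfies $\|2^jx-k\|_\infty<1$. These cubes are separated by gaps, so $O(\log n)$ comparisons recover the digits of $k$ exactly. Feeding them to Step 2 gives a network $\tilde s_e$ that equals $s_k$ on each such cube. Whatever its values are elsewhere,
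$$\max\{-\varphi_e,\min\{\varphi_e,\tilde s_e\}\}=\sum_{k\equiv e}s_k\,\varphi(2^j\cdot-k)\quad\text{on }[0,1]^d.$$
Summing over the $4^d$ values of $e$ completes the proof. ∎

### 5.2 Analysis of the Multiscale Objective

*Proof of Lemma 7.* If $|v|\le1$, then $c\tau_j^\beta\kappa_j*v\in\mathcal H$. Taking $v=\operatorname{sgn}(\kappa_j*(\mu-\gamma))$ gives the first inequality.

The Fourier transform of $\kappa$ is positive on a neighborhood of the unit ball. Choose Schwartz functions $\omega,\omega'$ such that $\widehat\omega$ is supported in the unit ball and equals one near the origin, and $\widehat{\omega'}\,\widehat\kappa=1$ on the unit ball. Rescale them as we did $\kappa$.

For $h\in\mathcal H$, Taylor's formula gives $\|h-\omega_j*h\|_\infty\precsim\tau_j^\beta$. Put $h_j=(\omega_j-\omega_{j-1})*h$, with $\omega_{-1}=0$. Then $\|h_j\|_\infty\precsim\tau_j^\beta$ and $h_j=\kappa_j*\omega_j'*h_j$. Consequently,
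$$\Big|\int h_j\,d(\mu-\gamma)\Big|\precsim\tau_j^\beta\|\kappa_j*(\mu-\gamma)\|_1.$$
Sum over $j\le J$ and use $\tau_J^\beta\le1/n$. ∎

*Proof of Lemma 8.* We work at one level $j$ and drop the index. Let $B=C\log n$ bound the absolute logarithms of all ratios of $p$, $\widehat p$ and $q$. Let $\psi$ be $\log(p/q)$ clipped to $[-b/2,b/2]$, and put $\Phi=\Phi_{b/2}(p,q)$ and $D=\int_\Omega\Phi$.

Let $\Sigma$ be the $\tau$-neighborhood of $\operatorname{supp}\mu$. By (2),
$$\int_\Sigma p=1+u|\Sigma|\le C_1.\tag{9}$$

**Step 1: Proof of (a).** The set $\{p>q\}$ lies in $\Sigma$. On this set, for $0\le s\le1\wedge(b/2)$,
$$\Phi\ge ps-q(e^s-1)\ge s(p-q)-s^2p.$$
Elsewhere $\Phi\ge0$. Hence $D\ge\frac s2\|p-q\|_1-C_1s^2$. Taking $s=\min\{b/2,\|p-q\|_1/(4C_1)\}$ gives
$$\|p-q\|_1\precsim\sqrt D+D/b.$$
Multiply by $\tau^\beta$, sum over $j$, and apply Lemma 7.

**Step 2: Pointwise inequalities.** Direct expansion gives
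$$\Phi=p(\psi-1+e^{-\psi})+(p-qe^\psi)(1-e^{-\psi}).$$
Both terms are nonnegative, and $p-qe^\psi=0$ unless $|\psi|=b/2$. Also $\psi-1+e^{-\psi}\ge\psi^2/(2+|\psi|)$ and $1-e^{-b/2}\ge(b\wedge1)/3$. It follows that
$$p\psi^2\le(2+B)\Phi,\qquad|p-qe^\psi|\le3\Phi/(b\wedge1).\tag{10}$$

Suppose that
$$b\ge2B\qquad\text{or}\qquad|\widehat p/p-1|\le(b\wedge1)/6.\tag{11}$$
Then $f_0=\log(\widehat p/p)$ satisfies $|f_0|\le b/2$, so it attains $\Phi_b(\widehat p,p)$. Using $f_0+\psi$ as a trial value in $\Phi_b(\widehat p,q)$ gives
$$\Phi_b(\widehat p,q)-\Phi_b(\widehat p,p)\ge\Phi+(\widehat p-p)\psi+\Big(\frac{\widehat p}p-1\Big)(p-qe^\psi)\ge\frac\Phi2+(\widehat p-p)\psi.\tag{12}$$
In the last step, the third term vanishes if $b\ge2B$, and is controlled by (10) otherwise.

In the other direction, removing the constraint in $\Phi_b(\widehat p,q)$, or using its Lipschitz constant in $q$, gives
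$$\Phi_b(\widehat p,q)-\Phi_b(\widehat p,p)\le\min\big\{\widehat p\log(p/q)+q-p,\ (e^b-1)|p-q|\big\}.\tag{13}$$

**Step 3: Verification of (11).** Put $N=\tau^{-d^*}$. The definition of $r_n$ implies $r_n\tau^{-\beta}\ge1\wedge\sqrt{N/n}$. Call the level *coarse* if $N\le c_0n/\log n$, for a small constant $c_0$. At every other level, $b\succsim\log^{3/2}n$, so $b\ge2B$.

At a coarse level, the variables $\kappa_j(x-X_i)$ are bounded by $C\tau^{-d}$ and have variance at most $C\tau^{-d}p(x)$. Moreover $p\ge\tau^{-d}/N$. Apply Bernstein's inequality on a grid of $n^C$ points, and extend by Lipschitz continuity. With probability at least $1-n^{-3}$,
$$\sup_\Omega|\widehat p/p-1|\precsim\sqrt{N\log n/n}.\tag{14}$$
For small $c_0$ this implies (11), because $b\ge\sqrt{N/n}\,\log^2n$.

**Step 4: Proof of (b).** We claim that, with probability at least $1-2n^{-3}$, every $g\in\mathcal G$ satisfies
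$$\Big|\int(\widehat p-p)\psi\Big|\le\frac D4+C\,\frac{\min\{n,N,U\}}n\log^2n.\tag{15}$$

The left side is always at most $2B$. This gives the bound with $n$, and also the bound with $N$ at levels that are not coarse.

At coarse levels, $\widehat p=p$ outside $\Sigma$, so (9) and (14) give $\int(\widehat p-p)^2/p\precsim N\log n/n$. The Cauchy–Schwarz inequality and (10) then give the bound with $N$.

For the bound with $U$, first fix $g$. The integral equals $\int(\kappa_j*\psi)\,d(\widehat\mu_n-\mu)$. The function $\kappa_j*\psi$ is bounded by $B$, and its variance under $\mu$ is at most $\int p\psi^2\le(2+B)D$. By Bernstein's inequality, the integral is at most $D/4+CBx/n$ in absolute value, with probability at least $1-2e^{-x}$.

A class of $[0,1]$-valued functions with pseudo-dimension at most $U$ has an $\epsilon$-net in $L^1(\nu)$ of size at most $e(U+1)(2e/\epsilon)^U$ (Haussler, 1995). Hence $\mathcal G$ has an $n^{-C}$-net of log-cardinality $O(U\log n)$. For large $C$, replacing $g$ by its nearest net point changes $\psi$ and $\Phi$ by at most $1/n$, uniformly on $\Omega$. A union bound with $x\asymp U\log n$ proves (15).

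Let $E$ be the event on which (11) and (15) hold at all levels. Integrate (12) and sum over $j$. Part (b) follows, since $\tau^{2\beta}\min\{n,N,U\}/n\le s_n(U)^2$.

**Step 5: Proof of (c).** Let $Y=\int[\widehat p\log(p/q)+q-p]$. Since $p,q\ge1$,
$$0\le\mathbb EY\le\int(p-q)\log(p/q)\le\min\{\|p-q\|_2^2,\ B\|p-q\|_1\}.$$
Also $|Y-\mathbb EY|\le2B$, so $\mathbb E[Y1_E]\le\mathbb EY+2Bn^{-2}$. Using the first bound in (13) at all levels gives the second term in the definition of $\mathcal A$.

For the first term, use the second bound in (13) when $b\le1$, and the first bound when $b>1$. Apart from the error $2Bn^{-2}$, each level contributes at most
$$CB\,\tau^{2\beta}b\,\|p-q\|_1\lessapprox r_n\tau^\beta\|p-q\|_1\precsim r_nd_{\mathcal H}(\mu,\gamma),$$
by Lemma 7. ∎

### 5.3 Limits of Ranking

*Proof of Lemma 9.* Let $S_i+A_i$ be the law of $(a_i,a_i')$, and let $\pi_i$ be its marginal. For $z\in\mathbb C$, put
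$$P_z=\bigotimes_i(S_i+zA_i),\qquad\pi=\bigotimes_i\pi_i.$$
For real $z\in[-R,R]$, $P_z$ is a probability distribution.

For complex $|z|\le R$, expanding the square in (6) gives
$$\operatorname{Re}\sum_{a,a'}(S_i+zA_i)(a,a')\,u(a)\overline{v(a')}\le\tfrac12\big(\|u\|_{L^2(\pi_i)}^2+\|v\|_{L^2(\pi_i)}^2\big).$$
So each factor is a form of norm at most one on $L^2(\pi_i)$. Norms multiply under tensor products, and hence
$$|P_z(E\times E')|\le\sqrt{\pi(E)\pi(E')}\qquad\text{for all }E,E'\subseteq\mathbb Z_Q^N.\tag{16}$$

Replace the values of $\mathcal L$ by their ranks, written with $\ell=\lceil N\log_2Q\rceil$ binary digits. Equal values receive equal ranks. Consider the polynomial
$$G(z)=\sum_{\mathbf a,\mathbf a'}\operatorname{sgn}\big(\mathcal L(\mathbf a')-\mathcal L(\mathbf a)\big)P_z(\mathbf a,\mathbf a').$$
We have $G(0)=0$ by symmetry, and $|G|\le1$ on $[-R,R]$.

Let $E_w$ be the set of points whose rank begins with the string $w$. The pairs with different ranks are partitioned by the sets $E_{w0}\times E_{w1}$ and $E_{w1}\times E_{w0}$. By (16), the strings $w$ of a given length contribute at most
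$$\sum_w2\sqrt{\pi(E_{w0})\pi(E_{w1})}\le1.$$
Thus $|G|\le\ell$ on the disc $|z|\le R$.

Let $G_k$ be the Taylor polynomial of $G$ at zero of degree $k=\lceil\log_2(R\ell)\rceil$. Cauchy's estimate gives $|G-G_k|\le\ell2^{-k}\le1/R$ for $|z|\le R/2$. In particular, $|G_k|\le2$ on $[-R/2,R/2]$. Bernstein's inequality for polynomials gives
$$|G_k'(x)|\le\frac{2k}{\sqrt{R^2/4-x^2}}\precsim\frac kR\qquad(0\le x\le1).$$
Hence $|G(1)|\precsim k/R$. Finally, $\mathbb P(\mathcal L(\mathbf a')\le\mathcal L(\mathbf a))\ge(1-G(1))/2$. ∎

*Proof of Lemma 10.* The assumption implies $Q>2K$. Put $w_k=\frac23(1-\cos k\delta)\le k^2\delta^2/3$, and define
$$\lambda(v)=\frac1Q\Big(1-\frac{2(1-\rho)}\rho\sum_{k=1}^Kw_k\cos(k\delta v)\Big),\qquad v\in\mathbb Z_Q.$$
Since $\rho=K^3\delta^2$, this is a probability distribution.

Draw $t$ uniformly, and then proceed as follows.

- With probability $1-\rho$, set $a=t$ and $a'=t+e$, with $e$ uniform on $\{-1,0,1\}$.
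- With probability $\rho$, set $a=t+v$ with $v\sim\lambda$, and draw $a'$ uniformly and independently.

Part (a) is immediate.

**Step 1: The marginals.** Let $\ell(t)$ be the weight in (b), normalized to have mean one. It is a trigonometric polynomial of degree at most $K$ in the angle $\delta t$. Since $\theta$ has amplitude $1/(2K)$, we have $\ell\asymp1$, and the first two derivatives of $\ell$ with respect to the angle are bounded. Write $\nabla\ell(t)=\ell(t+1)-\ell(t)$ and $\Delta\ell(t)=\ell(t+1)-2\ell(t)+\ell(t-1)$. Then
$$|\nabla\ell|\precsim\delta,\qquad|\Delta\ell|\precsim\delta^2.$$

The operator $\Delta$ multiplies the $k$th Fourier coefficient by $-3w_{|k|}$. Comparing Fourier coefficients gives $\rho\,\ell*\lambda=\rho+(1-\rho)\Delta\ell/3$. The reweighted law of $(a,a')$ is therefore
$$P(a,a')=\frac{(1-\rho)\ell(a)}{3Q}1_{\{|a-a'|\le1\}}+\frac{\rho+(1-\rho)\Delta\ell(a)/3}{Q^2},$$
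where $|a-a'|$ is the cyclic distance. Summing over either variable gives the same positive marginal,
$$\frac1Q\Big[\rho+(1-\rho)\Big(\ell+\frac{\Delta\ell}3\Big)\Big].$$

**Step 2: The two inequalities.** Since $\delta^2=\rho/K^3$, the symmetric part satisfies
$$S(a,a')\succsim Q^{-1}1_{\{|a-a'|\le1\}}+\rho Q^{-2}.\tag{17}$$
The antisymmetric part is $A=A_1+A_2$, where $A_1$ is antisymmetric and supported on neighboring pairs, $|A_1|\precsim\delta/Q$, and $|A_2|\precsim\delta^2/Q^2$. As $\delta\le K^{-3/2}$, we get $|A|\precsim K^{-3/2}S$.

Let $\mathcal E$ denote the right side of (6). Let $\|\cdot\|$ be the $L^2$ norm for the uniform distribution on $\mathbb Z_Q$, and let $u_0,v_0$ be $u,v$ minus their means. By (17) and the triangle inequality,
$$\mathcal E\succsim\|u-v\|^2+\|u-v(\cdot+1)\|^2+\rho\big(\|u_0\|^2+\|v_0\|^2\big)\succsim\|\nabla u\|^2+\|\nabla v\|^2+\rho\big(\|u_0\|^2+\|v_0\|^2\big).$$

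The row and column sums of $A$ vanish by Step 1. So we may replace $u,v$ by $u_0,v_0$ on the left side of (6). The contribution of $A_1$ is then $\sum_aA_1(a,a+1)\,[u_0\nabla\overline{v}-\overline{v_0}\,\nabla u](a)$. Therefore
$$\Big|\sum_{a,a'}A(a,a')u(a)\overline{v(a')}\Big|\precsim\delta\big(\|u_0\|\|\nabla v\|+\|v_0\|\|\nabla u\|\big)+\delta^2\|u_0\|\|v_0\|\precsim\Big(\frac\delta{\sqrt\rho}+\frac{\delta^2}\rho\Big)\mathcal E.$$
Since $\delta/\sqrt\rho=K^{-3/2}$, this proves (6) with $R=cK^{3/2}$. ∎

### 5.4 Generating Smooth Densities

*Proof of Lemma 13.* Divide the cube into $m^d$ subcubes. Let $\Pi$ be the orthogonal projection in $L^2([0,1]^d)$ onto piecewise polynomials of degree at most $\lceil\alpha\vee\beta\rceil$. Then $\|p-\Pi p\|_2\precsim m^{-\alpha}$.

The function $\Pi p$ may be negative, so we correct it while nearly preserving its local moments. Let $\Lambda$ be a large power of $n$, and let $w$ minimize
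$$\|w-\Pi p\|_2^2+\Lambda^2\|\Pi(w-p)\|_2^2\qquad\text{over }0\le w\le B_0.$$
Comparison with $w=p$ gives $\|w-p\|_2\precsim m^{-\alpha}$ and $\|\Pi(w-p)\|_2\precsim1/\Lambda$. In particular, $\int w=1+O(1/\Lambda)$.

The first-order condition says that $w$ equals $\Pi p+\Lambda^2\Pi(p-w)$ clipped to $[0,B_0]$. So on each subcube, $w$ is a clipped polynomial with coefficients of size $n^{O(1)}$.

If $\tau_j\le1/m$, then $\tau_j^\beta\|\kappa_j*(p-w)\|_2\precsim m^{-\alpha-\beta}$ directly. If $\tau_j>1/m$, the Bramble–Hilbert lemma gives
$$\|(1-\Pi)(\kappa_j*v)\|_{L^2([0,1]^d)}\precsim(m\tau_j)^{-\beta}\|v\|_2\qquad\text{for all }v\in L^2(\mathbb R^d).$$
By duality, $\|\kappa_j*(p-w)\|_2\precsim m^{-\alpha}(m\tau_j)^{-\beta}+1/\Lambda$, which gives the same bound.

Each $\kappa_j$ is $n^C$-Lipschitz. It is therefore enough to generate the density $w/\int w$ up to a Wasserstein error $O(1/\Lambda)$.

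Round the polynomial coefficients and the argument to $O(\log n)$ binary digits, so that $w$ changes by at most $1/\Lambda$. Now use rejection sampling with uniform proposals. Each trial consumes $O(\log n)$ fair bits and succeeds with probability at least $1/(2B_0)$. Hence $O(\log n)$ trials all fail with probability at most $1/\Lambda$.

The fair bits are the first $O(\log^2n)$ digits of $Z$. A network of width and depth $\lessapprox1$ extracts them exactly, outside a set of arbitrarily small measure. Each trial reads the coefficients of one subcube, which by (F2) takes width $O(m^{d/2})$ and depth $2$. The remaining operations form a Boolean circuit of size $\lessapprox1$. Clipping the output to $[0,1]^d$ gives the required generator. ∎
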